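# Exponential Gaps in the Sequential Estimation of Network Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade spreads deterministically from one of $n$ candidate vertices and is observed through noise. Sridhar and Poor asked how quickly its source can be located within distance $R$ when each wrong answer may have probability at most $\alpha/n$. They concluded that a matrix sequential probability ratio test (MSPRT) is optimal up to a constant factor on a general class of graphs. We show that this conclusion fails by the largest possible margin. For every fixed $R\ge1$, we construct a Cayley graph in their class on which the optimal runtime has order $\log\log n$, while the MSPRT needs order $\log n$ even with radius $2R-1$. On every graph in the class, we bound the optimal runtime above and below by one explicit function evaluated at $(1\pm\epsilon)\log n$, provided balls of radius $R$ have $n^{o(1)}$ vertices. We also construct a single Cayley graph on which, for every fixed $R$, constraining each wrong answer is exponentially more costly than constraining the total error. This rests on a Cayley graph in which two balls of equal radius can coincide although their centers are arbitrarily far apart, which answers a question of Bodart, Ron-George and Yadin. The statistical results assume that the log-likelihood ratio of one observation has an exponential moment.

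**Index Terms:** Network cascade, sequential estimation, confidence radius, lower bounds, Cayley graphs

## I. Introduction

When an epidemic, a rumor or a computer virus spreads through a network, an observer usually sees only noisy symptoms. Each further round of observations helps to locate the source, but it also lets the cascade grow. Sridhar and Poor [1] formalized this tradeoff as a sequential test whose output must lie within a confidence radius $R$ of the source.

Their analysis leaves a gap. The lower bound in [1] involves pairs of vertices at distance more than $2R$, while the upper bound for the MSPRT involves pairs at distance more than $R$. On regular trees and on the line the two bounds have the same order, and [1] concludes that the MSPRT is optimal up to a constant factor in general. Closing the gap is left open there, as is the comparison of two ways to constrain the error. Can the difference between $R$ and $2R$ change the order of the runtime?

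In this paper we show that it can. Under the assumptions stated below, we first prove that the optimal runtime is governed by a covering problem: the vertices that are still confusable with the source must fit in a ball of radius $R$, whose center need not be the source (Theorems 1 and 2). We then show that, for every fixed $R\ge 1$, each bound of [1] can be exponentially far from the optimum (Theorem 3). Finally, we build one Cayley graph on which exponential gaps occur at arbitrarily large radii (Theorem 4).

### A. The cascade model

We use the model of [1]. Let $G$ be an infinite, connected, locally finite graph with distance $d$, and let $\mathcal N_v(t)$ be the ball of radius $t$ around $v$. Under the measure $\mathbb P_v$ the source is $v$. The observations $y_x(t)$, indexed by vertices $x$ and integers $t\ge0$, are then independent, with law $Q_1$ if $x\in\mathcal N_v(t)$ and $Q_0$ otherwise. The laws $Q_0,Q_1$ are distinct and mutually absolutely continuous, and we write $\ell:=\log(dQ_1/dQ_0)$. We assume the following throughout.

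- **(G)** The size $\nu(t):=|\mathcal N_v(t)|$ does not depend on $v$, and $\mathcal N_v(t)\ne\mathcal N_w(t)$ for all $t\ge0$ and $v\neq w$.
- **(Q)** For some $\lambda>0$, the function $e^{\lambda|\ell|}$ is integrable under $Q_0$ and $Q_1$.

Condition (G) defines the class of graphs in [1]. Condition (Q) is an additional assumption. It holds for finite alphabets and for Gaussian observations. We put $I_1:=\int\ell\,dQ_1$, $I_0:=-\int\ell\,dQ_0$ and $J:=I_0+I_1$.

### B. Two formulations of the testing problem

The source lies in a known set $V_n$ of $n$ vertices. An estimator consists of an almost surely finite stopping time $T$ and an output $D\in V_n$. We allow randomization, which is needed only for the factor $1-\alpha$ in Theorem 2. For fixed $\alpha\in(0,1)$, the two constraints considered in [1] are

$$\mathbb P_v\big(d(D,v)>R\big)\le\alpha\quad\text{for all }v\in V_n, \tag{1}$$

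$$\mathbb P_v(D=u)\le\alpha/n\quad\text{for all }u,v\in V_n\text{ with }d(u,v)>R. \tag{2}$$

Constraint (2) implies (1), and it is the one analyzed in [1]. Let $T'(V_n,R)$ and $T^*(V_n,R)$ be the infima of $\max_{v\in V_n}\mathbb E_v[T]$ under (1) and (2), respectively.

Let $Z_{vw}(t)$ be the log-likelihood ratio of $\mathbb P_v$ to $\mathbb P_w$ up to time $t$. The MSPRT of radius $R$ stops as soon as some $u\in V_n$ satisfies $Z_{uw}(t)\ge\log(n/\alpha)$ for all $w\in V_n\setminus\mathcal N_u(R)$, and it outputs such a $u$. It satisfies (2) by Ville's maximal inequality. We write $T^{\rm M}(V_n,R)$ for its worst-case expected runtime.

We call $V_n$ *ball-like* if $\mathcal N_{v_0}(r)\subseteq V_n\subseteq\mathcal N_{v_0}(r+1)$ for a fixed vertex $v_0$ and some $r=r(n)$. This includes the balls used in [1]. Limits are taken as $n\to\infty$, possibly along a subsequence. The symbol $\asymp$ means equality up to positive constant factors independent of $n$.

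### C. Related work

Source estimation from a noiseless snapshot was initiated by Shah and Zaman [5]. For noisy time series, Sridhar and Poor followed [1] with Bayesian and minimax formulations based on the expected distance to the source [2], [3]. For those criteria, [3] finds the optimal runtime to first order on regular trees and up to constants on lattices. Random cascades are treated in [4]. These later papers do not analyze constraint (2).

Our lower bound uses the standard change of measure, as in [1] and [6]. The idea of choosing, among several correct answers, the one that is easiest to certify comes from Degenne and Koolen [7] and Garivier and Kaufmann [8]. We adapt it to a growing number of hypotheses whose information accumulates at different rates.

On the geometric side, Bodart, Ron-George and Yadin [9] study the *annihilator* of a Cayley graph. It is the set of group elements $z$ with $d(z,y)=d(1,y)$ for all but finitely many $y$ [9, Lemma 3.1]. They give nontrivial finite examples, including the type of generating set we use, and they ask whether the annihilator can be infinite [9, Question 1.9]. Lemma 4 shows that it can. Our example is a central extension of a lamplighter group over the Grigorchuk group [10]. Permutational lamplighter groups over that group were studied by Bartholdi and Erschler [12], and its central extensions by Erschler [13].

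## II. Asymptotic behavior of the optimal runtime

Write $L:=\log n$. The observations affected by a source $v$ up to time $t$ are indexed by the cone $\mathcal C_v(t):=\{(x,s):0\le s\le t,\ x\in\mathcal N_v(s)\}$. Define

$$f(t):=|\mathcal C_v(t)|,\qquad f_{vw}(t):=|\mathcal C_v(t)\setminus\mathcal C_w(t)|,\qquad \Lambda_v(t):=\sum_{(x,s)\in\mathcal C_v(t)}\ell(y_x(s)).$$

Let $F(q)$ and $F_{vw}(q)$ be the first times at which $f$ and $f_{vw}$ are at least $q$. By (G), $f_{vw}(t)\ge t+1$ for $v\ne w$.

The variable $\Lambda_v(t)$ is the log-likelihood ratio of $\mathbb P_v$ to the measure $\mathbb P_\varnothing$ under which all observations have law $Q_0$. Thus $Z_{vw}=\Lambda_v-\Lambda_w$. Under $\mathbb P_v$, the sum $\Lambda_v(t)$ has $f(t)$ independent terms and mean $I_1f(t)$, while $Z_{vw}(t)$ has $2f_{vw}(t)$ independent terms and mean $Jf_{vw}(t)$. By (Q) and the Chernoff bound, for each $\delta>0$ there is $c>0$ such that any such sum $\Sigma$ with at most $m$ terms satisfies

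$$\mathbb P_v\big(|\Sigma-\mathbb E_v\Sigma|\ge\delta m\big)\le2e^{-cm}. \tag{3}$$

To first order, the lower bound on $T^*$ and the upper bound on $T^{\rm M}$ in [1] are, respectively,

$$\max_{v,w\in V_n:\ d(v,w)>2R}F_{vw}(L/J)\qquad\text{and}\qquad\max_{v,w\in V_n:\ d(v,w)>R}F_{vw}(L/C_0), \tag{4}$$

where $0<C_0<J$ is a constant. We replace both by one quantity. For $q>0$, define the *confusable set*

$$\mathcal K_v(t,q):=\{w\in V_n:f_{vw}(t)<q\}.$$

It contains $v$ and shrinks as $t$ grows. Given a radius $R_n$, let $\Phi_n(q)$ be the first time $t$ such that, for every $v\in V_n$, some $u\in V_n$ satisfies $\mathcal K_v(t,q)\subseteq\mathcal N_u(R_n)$. Since $f_{vw}(t)\ge t+1$ for $w\neq v$, we have $\Phi_n(q)\le q$. Set

$$\tau_n(q):=\max\{F(q/I_1),\ \Phi_n(q/J)\}.$$

**Theorem 1.** *Assume (G) and (Q). Let $V_n$ be any set of $n$ vertices, and suppose $\log\nu(R_n)=o(\log n)$. For every fixed $\epsilon\in(0,1)$,*

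$$T'(V_n,R_n)\ge(1-\alpha-o(1))\,F\big((1-\epsilon)L/I_1\big),$$

$$T^*(V_n,R_n)\ge(1-\alpha-o(1))\,\tau_n\big((1-\epsilon)L\big).$$

*Proof.* For each of the two terms in $\tau_n$, we find a time $t$ and a source $v$ for which the event $\Omega_v:=\{T\le t,\ d(D,v)\le R_n\}$ has $\mathbb P_v$-probability $o(1)$. Constraint (1) then gives $\mathbb E_v[T]\ge(1-\alpha-o(1))(t+1)$.

First let $t:=F((1-\epsilon)L/I_1)-1$, so that $I_1f(t)<(1-\epsilon)L$. By (3), $\Lambda_v(t)\le(1-\epsilon/2)L$ except with $\mathbb P_v$-probability at most $2n^{-c}$. A change of measure gives

$$\mathbb P_v(\Omega_v)\le2n^{-c}+n^{1-\epsilon/2}\,\mathbb P_\varnothing(\Omega_v).$$

Since $\sum_{v\in V_n}\mathbb P_\varnothing(\Omega_v)\le\nu(R_n)=n^{o(1)}$, the right side is $o(1)$ for some $v$. This proves the bound on $T'$, which also applies to $T^*$.

Now assume (2) and let $t:=\Phi_n((1-\epsilon)L/J)-1$. We may suppose $t\ge0$. By the definition of $\Phi_n$, there is $v\in V_n$ such that every $u\in V_n$ has some $w\in V_n$ with $d(u,w)>R_n$ and $Jf_{vw}(t)<(1-\epsilon)L$. Applying (3) to $Z_{vw}(t)$ and changing measure to $\mathbb P_w$, we obtain

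$$\mathbb P_v(T\le t,\ D=u)\le2n^{-c}+n^{1-\epsilon/2}\,\mathbb P_w(D=u)\le2n^{-c}+n^{-\epsilon/2}. \tag{5}$$

Summing over the $n^{o(1)}$ candidates $u\in\mathcal N_v(R_n)$ gives $\mathbb P_v(\Omega_v)=o(1)$. ∎

The MSPRT uses the same vertex as its output and as its explanation of the data. The test in the next proof gives these two roles to different vertices.

**Theorem 2.** *Under the assumptions of Theorem 1, for every fixed $\epsilon\in(0,1)$,*

$$T'(V_n,R_n)\le(1-\alpha+o(1))\,F\big((1+\epsilon)L/I_1\big),$$

$$T^*(V_n,R_n)\le(1-\alpha+o(1))\,\tau_n\big((1+\epsilon)L\big).$$

*Proof.* We begin with a counting bound. Suppose $1\le d(v,w)\le2t$, and let $s:=\lceil d(v,w)/2\rceil-1$. The balls of radius $s$ around $v$ and $w$ are disjoint, so $f_{vw}(t)\ge\nu(s)$. Also $d(v,w)\le 2s+2$ and $\nu(2s+2)\le\nu(2)\nu(s)^2$. Hence at most $\nu(2)m^2$ such vertices $w$ have $f_{vw}(t)\le m$. For any fixed $c>0$, it follows that

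$$\sum_{w:\ 1\le d(v,w)\le2t}e^{-cf_{vw}(t)}\le\sum_{m\ge t+1}\nu(2)m^2e^{-cm}=O(e^{-ct/2}). \tag{6}$$

Set $\theta:=(1+\epsilon/2)L$, and define

$$Y_{vw}(t):=\begin{cases}Z_{vw}(t)&d(v,w)\le2t,\\ \Lambda_v(t)&d(v,w)>2t.\end{cases}$$

Our test stops as soon as there are $u,v\in V_n$ with $Y_{vw}(t)\ge\theta$ for all $w\in V_n\setminus\mathcal N_u(R_n)$, and it outputs $u$. Since $Y_{vv}=0$, any such $v$ lies in $\mathcal N_u(R_n)$.

We first bound its error. Under $\mathbb P_w$, the process $e^{Z_{vw}(t)}$ is a mean-one martingale. So is $e^{\Lambda_v(t)}$ for $t<d(v,w)/2$, because the two cones are then disjoint. Ville's inequality gives $\mathbb P_w(Y_{vw}(t)\ge\theta\text{ for some }t)\le2e^{-\theta}$. For $d(u,w)>R_n$, a union bound over $v\in\mathcal N_u(R_n)$ yields

$$\mathbb P_w(D=u)\le2\nu(R_n)e^{-\theta}=o(1/n).$$

Next we bound its runtime under $\mathbb P_v$. Let $t\ge\tau:=\tau_n((1+\epsilon)L)$, and choose $u\in V_n$ with $\mathcal K_v(t,(1+\epsilon)L/J)\subseteq\mathcal N_u(R_n)$. If $T>t$, then either $\Lambda_v(t)<\theta$, or $Z_{vw}(t)<\theta$ for some $w\in\mathcal N_v(2t)$ with $Jf_{vw}(t)\ge(1+\epsilon)L$. In each case a sum falls below its mean by a fixed fraction of that mean. By (3) and (6), $\mathbb P_v(T>t)=O(e^{-ct/2})$. Therefore $\mathbb E_v[T]\le\tau+O(1)$, and $\tau\to\infty$.

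For $T'$, we instead stop at time $t=F((1+\epsilon)L/I_1)$ and output a maximizer of $\Lambda_w(t)$ over $V_n$. Under $\mathbb P_v$, an output other than $v$ requires one of three events:

- $\Lambda_v(t)<\theta$, which has probability $o(1)$ by (3);
- $\Lambda_w(t)\ge\theta$ for some $w\in V_n\setminus\mathcal N_v(2t)$, which has probability at most $ne^{-\theta}$;
- $Z_{vw}(t)\le0$ for some $w\in\mathcal N_v(2t)\setminus\{v\}$, which has probability $o(1)$ by (3) and (6).

Each of the two tests thus meets its constraint with $\alpha$ replaced by some $\eta_n\to0$. With probability $\alpha-\eta_n$, we skip the test and output a uniform element of $V_n$ at time $0$. The constraint still holds with $\alpha$, and the runtime is multiplied by $1-\alpha+\eta_n$. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold at radius $R_n$.*

*(a) There are constants $c,C>0$ such that $c\log\log n\le T'\le T^*\le T^{\rm M}\le C\log n$ for large $n$.*

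*(b) We have $T'\sim(1-\alpha)F(L/I_1)$. If $R_n\ge2F(L/I_1)$, then $T^*\sim T'$.*

*(c) Let $G$ be the line and $V_n$ an interval. Put $r:=R_n+1$ and $r_c:=2\big(1-\sqrt{I_0/J}\big)\sqrt{L/I_1}$. Then*

$$\frac{T^*}{1-\alpha}\sim\begin{cases}L/(Jr)+r/4&r\le r_c,\\ \sqrt{L/I_1}&r\ge r_c.\end{cases}$$

*Proof.* (a) The first inequality follows from Theorem 1 and $f(t)\le(t+1)\nu(1)^t$. For the last, (3) and a union bound show that the MSPRT has $\mathbb P_v(T>t)\le2ne^{-ct}$ once $Jt\ge2\log(n/\alpha)$.

(b) The increments of $f$ are nondecreasing, so $F(\gamma q)+1\le\lceil\gamma(F(q)+1)\rceil$ for $\gamma\ge1$. We may therefore let $\epsilon\to0$ in the bounds on $T'$. Put $t:=F(L/I_1)$. If $d(v,w)>2t$ and $\epsilon\le I_0/I_1$, then $f_{vw}(t)=f(t)\ge(1+\epsilon)L/J$. So $R_n\ge2t$ implies $\Phi_n((1+\epsilon)L/J)\le t$, and Theorem 2 gives the second claim.

(c) Here $f(t)=(t+1)^2$ and $f_{vw}(t)=\sum_{s\le t}\min\{2s+1,d(v,w)\}$. Each confusable set is the intersection of $V_n$ with an interval centered at $v$. Hence, for large $n$, $\Phi_n(q)=F_{vw}(q)$ with $d(v,w)=r$. This equals $q/r+r/4+O(1)$ for $r\le2\sqrt q$, and $\sqrt q+O(1)$ otherwise. The value $r_c$ is the smaller root of $L/(Jr)+r/4=\sqrt{L/I_1}$. Apply Theorems 1 and 2 and let $\epsilon\to0$. ∎

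## III. Applications to Cayley graphs

By Corollary 1(a), no gap can exceed that between $\log\log n$ and $\log n$. To attain it, we need graphs of exponential growth in which some pairs of sources are distinguished by only boundedly many observations per round.

### A. Twins and lamp graphs

Let $X$ be a Cayley graph with balls $\mathcal N^X_x(s)$. Call $x,x'$ *$\varrho$-twins* if $\mathcal N^X_x(\varrho)=\mathcal N^X_{x'}(\varrho)$. Their balls then agree at all larger radii. Call them *separated* if $|\mathcal N^X_x(s)\setminus\mathcal N^X_{x'}(s)|\ge2^s$ for all $s\ge0$.

Distinct twins violate (G), so we pass to the Cartesian product $G=X\,\square\,\mathbb Z$. This is again a Cayley graph, and its distance is the sum of the distances in the two factors. We call $X\times\{j\}$ a *layer*. By transitivity we may take $v_0$ to be the identity.

**Lemma 1.** *Suppose $|\mathcal N_x^X(s)|\ge2^s$ for all $s$. Then $G=X\,\square\,\mathbb Z$ satisfies (G), and $F(q)\asymp\log q$ as $q\to\infty$. Moreover, for $v=(x,j)$ and $w=(x',j')$:*

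*(a) if $j=j'$ and $x,x'$ are $\varrho$-twins, then $f_{vw}(t)\le2\varrho\,|\mathcal N^X_x(\varrho)|\,(t+1)$;*

*(b) if $j\ne j'$, or if $x,x'$ are separated, then $f_{vw}(t)\ge2^{t-1}$.*

*Proof.* The ball $\mathcal N_v(s)$ meets layer $j+i$ in $\mathcal N^X_x(s-|i|)$. In case (a), the balls around $v$ and $w$ differ only in layers with $0\le s-|i|<\varrho$, and there are at most $2\varrho$ of these.

If $j\neq j'$, take any $y\in\mathcal N^X_x(t)$. The line $\{y\}\times\mathbb Z$ meets $\mathcal N_v(t)$ in a nonempty interval centered at $j$. It meets $\mathcal N_w(t)$ in an interval centered at $j'$, or not at all. So the symmetric difference of these two equally large balls has at least $2^t$ elements. If $j=j'$ and $x,x'$ are separated, layer $j$ alone gives (b).

Finally, if $j=j'$ and $x\ne x'$, then $(x,j+t)\in\mathcal N_v(t)\setminus\mathcal N_w(t)$. Together with (b) and transitivity, this gives (G). The estimate for $F$ follows from $2^t\le\nu(t)\le\nu(1)^t$. ∎

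**Lemma 2.** *Assume (G), (Q), $v_0\in V_n$ and $\log\nu(R')=o(\log n)$. Suppose each $u\in V_n\cap\mathcal N_{v_0}(R')$ has some $u'\in V_n$ with $d(u,u')>R'$ and $f_{uu'}(t)\le K(t+1)$ for all $t$. Here $R'$ and $K$ may depend on $n$. Then*

$$T^{\rm M}(V_n,R')\ge(1-\alpha-o(1))\lfloor cL/K\rfloor,$$

*where $c>0$ depends only on $Q_0,Q_1$.*

*Proof.* Let $\mu:=\max_i\int e^{\lambda|\ell|}dQ_i$, $c:=\lambda/(4\log\mu)$ and $t:=\lfloor cL/K\rfloor-1$. Suppose the MSPRT outputs $u\in\mathcal N_{v_0}(R')$ by time $t$. Then the sum of $|\ell|$ over the observations in $\mathcal C_u(t)\triangle\mathcal C_{u'}(t)$ is at least $L$. This sum has at most $2cL$ terms, so the event has probability at most $n^{-\lambda}\mu^{2cL}=n^{-\lambda/2}$. A union bound and (1) give $\mathbb P_{v_0}(T\le t)\le\alpha+\nu(R')n^{-\lambda/2}$. ∎

We now describe the graphs that supply the twins. Let $\Gamma$ be an infinite group with identity $e$ and finite symmetric generating set $S$. Let $\Gamma$ act by automorphisms on an abelian group $M$, and let $A\le M$ be a finite subgroup. In $M\rtimes\Gamma$ we multiply by $(m,g)(m',g')=(m+gm',gg')$, and we identify $m$ with $(m,e)$ and $g$ with $(0,g)$. The *lamp graph* $X(\Gamma,M,A)$ is the Cayley graph of the subgroup generated by the finite symmetric set $ASA$.

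One step in this graph moves $g$ to a neighbor $gs$ and adds any element of $gA+gsA$ to $m$. For a path $\pi=(g_0,\dots,g_t)$ in $\Gamma$, with repeated vertices allowed, put $W(\pi):=g_0A+\dots+g_tA$. If $t\ge1$, then

$$\text{a walk projecting to }\pi\text{ can lead from }(m,g_0)\text{ to }(m',g_t)\iff m'-m\in W(\pi). \tag{7}$$

We write $|g|$ for word length.

### B. A gap at every fixed radius

**Theorem 3.** *Assume (Q) and fix an integer $R\ge1$. There are Cayley graphs $G_1,G_2$, depending only on $R$ and satisfying (G), such that the following hold for ball-like $V_n$.*

*(a) On $G_1$, $T^*(V_n,R)\asymp\log\log n$, while $T^{\rm M}(V_n,R')\asymp\log n$ for every $R'\le2R-1$.*

*(b) On $G_2$, $T^*(V_n,R)\asymp\log n$, while the lower bound in (4) is $O(\log\log n)$.*

*Proof.* For (a), we build classes of twins that have diameter $2R$ but fit in a ball of radius $R$.

Let $\Gamma\le \mathrm{SL}_2(\mathbb Z)$ be generated by $\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $\begin{pmatrix}1&0\\2&1\end{pmatrix}$. It is free on these generators [11, Ch. II], so its Cayley graph is the 4-regular tree. Take a prime $p>4^{2R}$ so large that no $g\in\Gamma$ with $1\le|g|\le R$ is scalar modulo $p$. There are fewer than $2\cdot3^R$ such elements, and each fixes at most two of the $p+1$ lines in $\mathbb F_p^2$. So some nonzero vector $\xi$ spans a line fixed by none of them.

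View $\mathbb F_p^2$ as the linear forms in two variables. Let $M$ be the $(R+1)$-dimensional space of forms of degree $R$, and let $A:=\mathbb F_p\,\xi^R$. Put $X:=X(\Gamma,M,A)$ and $G_1:=X\,\square\,\mathbb Z$.

Along a geodesic $\pi=(g_0,\dots,g_R)$, the forms $g_i\xi$ are pairwise nonproportional. Since $p>R$, their $R$th powers are a basis of $M$, by the Vandermonde determinant. Thus $W(\pi)=M$, and (7) has three consequences.

1. The distance between $(m,g)$ and $(m',g')$ equals $d_\Gamma(g,g')$ when $d_\Gamma(g,g')\ge R$. Otherwise it is at most $2R$: follow a geodesic of length $R$ from $g$ through $g'$, then return to $g'$. Hence $X$ has vertex set $M\times\Gamma$, and all vertices of a fiber $M\times\{g\}$ are $2R$-twins.
2. Vertices $(m,g)$ and $(m',g')$ in different fibers are separated. Indeed, at least $3^s$ elements $h$ satisfy $d_\Gamma(g,h)=s<d_\Gamma(g',h)$, and the vertices $(m,h)$ lie in the first ball but not the second.
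3. Every vertex has a twin at distance exactly $2R$. A closed path of length less than $2R$ in a tree visits at most $R$ vertices, so its space $W$ has at most $p^R$ elements. Fewer than $4^{2R}<p$ such paths start at a given vertex, so these spaces do not cover $M$.

By 1 and 3, Lemmas 1 and 2 give $T^{\rm M}(V_n,R')\ge c\log n$ for all $R'\le2R-1$ and large $n$.

To bound $T^*$, let $t$ be the least integer with $2^{t-1}\ge2L/J$, and let $v=(m,g,j)\in V_n$. By 2 and Lemma 1(b), $\mathcal K_v(t,2L/J)\subseteq V_n\cap(M\times\{g\}\times\{j\})$. We must cover this set by a ball of radius $R$ whose center lies in $V_n$, even when $v$ is near the boundary. Recall that $\mathcal N_{v_0}(r)\subseteq V_n\subseteq\mathcal N_{v_0}(r+1)$.

- If $|j|\ge r+1-R$, take $u=(0,e,j)$. It is within distance $R$ of every candidate in layer $j$. It lies in $V_n$ because either $|j|\le r$ or $u=v$.
- If $|j|\le r-R$, move $R$ steps from $g$ along a geodesic ray through $e$, arriving at $h$, and take $u=(0,h,j)$. By 1, the whole fiber of $v$ is at distance $R$ from $u$. If $|g|\ge R$, then $|h|+|j|=|g|+|j|-R\le r$. If $|g|<R$, then $|h|+|j|\le R+|j|\le r$. In both cases $u\in V_n$.

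Therefore $\Phi_n(2L/J)\le t=O(\log\log n)$. Theorem 2 and Corollary 1(a) complete (a).

For (b), let $X$ be the strong product of the 4-regular tree and the cycle of length $2R+2$, and let $G_2:=X\,\square\,\mathbb Z$. Distance in $X$ is the maximum of the two coordinate distances. So each copy of the cycle consists of $(R+1)$-twins, and different copies are separated as in 2. No ball of radius $R$ contains a copy of the cycle. By Lemma 1(a) and Theorem 1, $T^*(V_n,R)\ge c\log n$, and Corollary 1(a) gives the matching upper bound. On the other hand, each copy has diameter $R+1\le2R$. So Lemma 1(b) applies to every pair at distance more than $2R$. ∎

On $G_1$, a fast estimator must avoid naming the true source. The vertex $v_0$ has a twin at distance $2R>R$. Taking $u=v=v_0$ in (5) shows that, for a small constant $c>0$, every estimator satisfying (2) has $\mathbb P_{v_0}(T\le c\log n,\ D=v_0)\to0$.

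### C. One graph with gaps at arbitrarily large radii

The graphs of Theorem 3 depend on $R$. One might still hope that, on a given graph, exponential gaps disappear once the radius exceeds some constant. The next result rules this out.

**Theorem 4.** *There is a Cayley graph $G$ satisfying (G) with the following properties, for all $\alpha\in(0,1)$ and all $Q_0,Q_1$ satisfying (Q).*

*(a) For every fixed $R\ge0$ and ball-like $V_n$,*

$$T'(V_n,R)\asymp\log\log n\qquad\text{and}\qquad T^*(V_n,R)\asymp\log n.$$

*(b) There are radii $R_i\to\infty$, integers $r_i$, and candidate sets $U_i$ of sizes $n_i\to\infty$, with $\mathcal N_{v_0}(r_i)\subseteq U_i\subseteq\mathcal N_{v_0}(r_i+2R_i)$ and $R_i=o(\log\log n_i)$, such that $T^*(U_i,R_i)\asymp\log\log n_i$. Yet there is $c>0$ such that, for every fixed $\epsilon>0$ and all large $i$,*

$$T^{\rm M}(U_i,R')\ge c\,\frac{\log n_i}{\log\log n_i}\qquad\text{for all }R'\le(2-\epsilon)R_i.$$

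The proof needs twins at unbounded distances. By (7), we want infinitely many elements of $M$, each of which lies in $W(\pi)$ for *every* path $\pi$ that travels far enough. We obtain them from the self-similarity of the Grigorchuk group.

This group $\Gamma$ acts on infinite binary sequences and is generated by the involutions $S=\{a,b_0,b_1,b_2\}$. The element $a$ flips the first digit. The element $b_i$ fixes $o:=111\cdots$. On a sequence beginning with $1^j0$, it acts trivially if $j\equiv i\pmod3$, and otherwise it flips the digit following that zero. The set $B:=\{e,b_0,b_1,b_2\}$ is a Klein four-group.

We use the following standard facts [10], [11, Ch. VIII].

- The group $\Gamma$ acts transitively on the strings of each finite length. In particular, $\Gamma$ and the orbit $\mathcal O:=\Gamma o$ are infinite.
- The abelianization of $\Gamma$ is $(\mathbb Z/2)^3$. Hence there is a homomorphism $\beta:\Gamma\to\mathbb F_2^2$ that kills $a$ and is injective on $B$.

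For a finite string $\sigma$, the *section* $g|_\sigma\in\Gamma$ is defined by $g(\sigma\xi)=g(\sigma)\,g|_\sigma(\xi)$. Sections satisfy $(gh)|_\sigma=g|_{h(\sigma)}\,h|_\sigma$. For the generators, $a|_0=a|_1=e$, $b_i|_0\in\{a,e\}$ and $b_i|_1=b_{i-1}$, with indices modulo 3.

For $k\ge0$ and a sequence $\xi=\xi_1\xi_2\cdots$, define

$$\chi_k(g,\xi):=\beta(g|_{\xi_1\cdots\xi_k})+\beta(g|_{\xi_1\cdots\xi_{k+3}})\in\mathbb F_2^2.$$

The rule for sections gives

$$\chi_k(gh,\xi)=\chi_k(g,h\xi)+\chi_k(h,\xi). \tag{8}$$

For $s\in S$, we have $\beta(s|_\sigma)=0$ whenever $s=a$ or $\sigma$ contains a zero. Also $b_i|_{111}=b_i$. So $\chi_k(s,\xi)$ vanishes unless the first zero of $\xi$ is in position $k+1$, $k+2$ or $k+3$. By (8), for given $g$ and $\xi$ only finitely many $\chi_k(g,\xi)$ are nonzero. By induction on $|h|$, all zeros of $ho$ lie in the first $|h|$ positions. Hence

$$\chi_k(g,o)=0\qquad\text{whenever }|g|\le k. \tag{9}$$

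Call $\kappa\in\Gamma$ a *$k$-loop* if it fixes the string $1^{k+3}$, its section there lies in $B$, and $\chi_k(\kappa,o)\ne0$. A $k$-loop fixes $o$ and has $\chi_j(\kappa,o)=0$ for all $j\ge k+3$.

**Lemma 3.** *For each $k\ge0$ there is a finite set $E_k\subset\Gamma$ with the following property. Every word in $S$ representing an element outside $E_k$ contains a block of consecutive letters that represents a $k$-loop and that begins and ends with letters of $B$.*

*Proof.* We use induction on $k$. Let $E_0$ be the ball of radius 17 around $e$. Reduce the given word by deleting pairs of equal adjacent letters and merging adjacent letters of $B$. If the reduced word has a block of the required kind, then so does the original. The reduced word alternates between $a$ and letters of $B$, and it has length at least 18. So it contains $x_0\,a\,x_1\,a\cdots a\,x_8$ with all $x_i\in B\setminus\{e\}$.

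Write $*$ for a letter that may be either $b_1$ or $b_2$. The reduced word contains one of the patterns

$$a\,b_0\,a,\qquad a*a\,b_1\,a*a,\qquad a*a\,b_2\,a*a\,b_2\,a*a\,b_2\,a*a,$$

with a letter of $B$ on each side. The first occurs if $b_0\in\{x_1,\dots,x_7\}$. If not, the second occurs if $b_1\in\{x_2,\dots,x_6\}$. Otherwise $x_2=\dots=x_6=b_2$, and the third occurs.

Apply such a pattern $P$ to a sequence beginning with $111$. The first three digits move along the chain

$$111\overset{a}{\to}011\overset{*}{\to}001\overset{a}{\to}101\overset{b_2}{\to}100\overset{a}{\to}000\overset{*}{\to}010\overset{a}{\to}110,$$

and later digits do not change. The middle letter of $P$ is applied at $011$, $101$ or $110$, respectively, where it acts trivially. The remaining letters retrace the chain. So $P$ fixes every sequence beginning with $111$.

Moreover $\beta(P)\ne0$, since it is either $\beta(b_0)$ or a sum of an odd number of terms from $\{\beta(b_1),\beta(b_2)\}$. Let $x,y\in B$ be the letters on the two sides of $P$. Then $\kappa:=xPy$ fixes $111$ with section $xy$, and $\chi_0(\kappa,o)=\beta(P)\neq0$. Thus $\kappa$ is a $0$-loop.

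For the inductive step, put $E_{k+1}:=\{g:g|_0,\ g|_1\in E_k\}$. This set has at most $2|E_k|^2$ elements. Suppose $g=s_1\cdots s_t\notin E_{k+1}$, and choose a digit $\sigma$ with $g|_\sigma\notin E_k$. With $\sigma_i:=s_{i+1}\cdots s_t(\sigma)$, we have

$$g|_\sigma=s_1|_{\sigma_1}\cdots s_t|_{\sigma_t}.$$

After identity factors are dropped, this is a word in $S$. Its letters from $B$ arise exactly where $s_i\in B$ and $\sigma_i=1$. By induction, a block running between two such indices $i\le j$ represents a $k$-loop $\kappa$. Then $s_i\cdots s_j$ fixes the digit $1$ and has section $\kappa$ there. So it is a $(k+1)$-loop, and it begins and ends with letters of $B$. ∎

We now choose widely spaced levels, starting with $k_1:=1$. Given $k_1,\dots,k_i$, let $E^{(i)}$ be the smallest ball around $e$ containing $E_{k_1}\cup\dots\cup E_{k_i}$, and set

$$\varrho_i:=3|E^{(i)}|,\qquad k_{i+1}:=k_i+2\varrho_i\cdot1025^{\varrho_i}. \tag{10}$$

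Let $M:=M_1\oplus M_2\oplus H$. Here $M_1$ and $M_2$ are the spaces of finitely supported $\mathbb F_2^2$-valued functions on $\Gamma$ and on $\mathcal O$, respectively, and $H$ is the $\mathbb F_2$-vector space with basis $z_1,z_2,\dots$. Let $\Gamma$ act on $M_1$ by left translation and on $H$ trivially. For $\varphi\in\mathbb F_2^2$ and $\xi\in\mathcal O$, set

$$g(\varphi\delta_\xi):=\varphi\delta_{g\xi}+\sum_i\langle\varphi,\chi_{k_i}(g,\xi)\rangle\,z_i,$$

where $\delta_\xi$ is the indicator of $\xi$ and $\langle\cdot,\cdot\rangle$ is the dot product. The sum is finite, and (8) shows that this defines an action on $M$.

Put $A:=\{\varphi\delta_e+\psi\delta_o:\varphi,\psi\in\mathbb F_2^2\}$ and $X:=X(\Gamma,M,A)$. The degree of $X$ is at most $|S||A|^2=1024$. Write $\mathbf 1$ for its identity vertex and $H_i$ for the span of $z_1,\dots,z_i$, with $H_0=\{0\}$.

**Lemma 4.** *The graph $X$ has the following properties.*

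*(a) Every $z\in H_i$ is a vertex of $X$ and a $\varrho_i$-twin of $\mathbf 1$.*

*(b) Every vertex with a nonzero $z_i$-coordinate is at distance more than $k_i$ from $\mathbf 1$.*

*(c) Every vertex outside $H+A$ is separated from $\mathbf 1$.*

*In particular, the annihilator of the Cayley graph $X$ contains the infinite group $H$.*

*Proof.* (a) Let $(m,g)\in\mathcal N^X_{\mathbf 1}(\varrho_i)$. Then $m\in W(\pi)$ for some path $\pi$ from $e$ to $g$ of length at most $\varrho_i$. We may assume that $\pi$ leaves $E^{(i)}$. Indeed, if it does not, replace it by a tour of a spanning tree of $E^{(i)}$ together with one outside neighbor, followed by a geodesic to $g$. The new path has length at most $3|E^{(i)}|$, and its space $W$ contains the old one.

Fix $j\le i$. By Lemma 3, $\pi$ visits two vertices $h$ and $h\kappa$, where $\kappa$ is a $k_j$-loop. Since $\kappa o=o$, the space $W(\pi)$ contains

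$$h\kappa(\varphi\delta_o)-h(\varphi\delta_o)=\sum_l\langle\varphi,\chi_{k_l}(\kappa,o)\rangle\,z_l.$$

The terms with $l>j$ vanish because $k_l\ge k_j+3$. For a suitable $\varphi$, the coefficient of $z_j$ is $1$. So $W(\pi)$ meets $z_j+H_{j-1}$ for every $j\le i$, and therefore $H_i\subseteq W(\pi)$.

For $z\in H_i$, it follows that $m-z\in W(\pi)$. By (7), a walk of length at most $\varrho_i$ leads from $z$ to $(m,g)$. Hence $z$ is a vertex of $X$ and $\mathcal N^X_{\mathbf 1}(\varrho_i)\subseteq\mathcal N^X_z(\varrho_i)$. The two balls have the same size, so they are equal.

(b) By (9), the $z_i$-coordinate vanishes on $gA$ whenever $|g|\le k_i$. Now apply (7).

(c) Let $x=(m,g)\notin H+A$. The case $s=0$ is trivial, so fix $s\ge1$. We first find a geodesic $\pi=(g_0,\dots,g_s)$ in $\Gamma$, with $g_0=e$, such that either $g\ne e$ or $m\notin W(\pi)$. One of three cases applies.

- If $g\ne e$, any geodesic will do.
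- If the $M_1$-part of $m$ is nonzero at some $h\ne e$, take a geodesic of length $2s$ with midpoint $e$. One of its halves avoids $h$, and we let $\pi$ be that half.
- If the $M_2$-part of $m$ is nonzero at some $\xi\ne o$, consider the graph on $\mathcal O$ that joins each point to its images under $S$. It is infinite and connected, and $o$ has only one neighbor other than itself. Take a geodesic of length $s+1$ starting at $\xi$, with edge labels $s_1,s_2,\dots$. Its first $s+1$ vertices differ from $o$. These vertices are $g_j^{-1}\xi$, where $g_j:=s_1\cdots s_j$. So $\pi=(g_0,\dots,g_s)$ is a geodesic in $\Gamma$ with $g_jo\ne\xi$ for all $j$, and $m\notin W(\pi)$.

Elements $m'\in W(\pi)$ can take arbitrary $M_1$-values at $g_0,\dots,g_s$. Hence at least $3^{s+1}$ of them differ from $m$ at all these sites. Each gives a vertex $(m',g_s)\in\mathcal N^X_{\mathbf 1}(s)$.

The projection of a walk from $x$ to such a vertex must visit all of $g_0,\dots,g_s$ and end at $g_s$. If its length is at most $s$, it must equal $\pi$, because $\pi$ is a geodesic. Then $g=e$ and, by (7), $m\in W(\pi)$, contrary to the choice of $\pi$. So these $3^{s+1}$ vertices lie outside $\mathcal N^X_x(s)$.

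Finally, by (a), each $z\in H_i$ satisfies $d(z,y)=d(\mathbf 1,y)$ for all $y\notin\mathcal N^X_{\mathbf 1}(\varrho_i)$. ∎

*Proof of Theorem 4.* Let $G:=X\,\square\,\mathbb Z$, and identify $X$ with layer $0$, so that $v_0=\mathbf 1$. By Lemma 4(c), balls of radius $s$ in $X$ have at least $2^s$ vertices, so Lemma 1 applies. Lemma 4(a), Lemma 1(a) and (10) give

$$f_{v,vz_i}(t)\le k_{i+1}(t+1)\qquad\text{for all }v\text{ and }t. \tag{11}$$

(a) The estimate for $T'$ follows from Corollary 1(b) and $F(q)\asymp\log q$. Choose $i$ with $k_i\ge2R$. By Lemma 4(b), no ball of radius $R$ contains both $\mathbf 1$ and $z_i$. Both lie in $V_n$ for large $n$, so (11) gives $\Phi_n(q)\ge q/k_{i+1}-1$. Theorem 1 and Corollary 1(a) yield $T^*\asymp\log n$.

(b) The idea is to output a midpoint between the source $v$ and its twin $vz_i$. For $i\ge2$, let $d_i:=d(\mathbf 1,z_i)$, so that $k_i<d_i\le\varrho_i$ by Lemma 4. Choose $u_i\in X$ within distance $\lceil d_i/2\rceil$ of both $\mathbf 1$ and $z_i$. Since $z_i$ is a central involution, $u_i^{-1}$ has the same property. Set

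$$R_i:=\lceil d_i/2\rceil+\varrho_{i-1}+2.$$

Elements of $A$ have length at most $2$, and elements of $H_{i-1}$ have length at most $\varrho_{i-1}$. So the balls of radius $R_i$ around $u_i$ and $u_i^{-1}$ both contain $H_i+A$. By (10), $\varrho_{i-1}\le\log k_i=o(d_i)$, and hence $d_i=(2-o(1))R_i$.

Define

$$t_i:=\lfloor k_{i+1}/2\rfloor,\qquad r_i:=\lfloor2^{t_i/2}\rfloor,\qquad U_i:=\mathcal N_{\mathbf 1}(r_i)\cdot\{\mathbf 1,\ u_i,\ z_i,\ u_iz_i\}.$$

The four multipliers have length at most $2R_i$, which gives the stated inclusions. We have $R_i\le3\varrho_i=O(\log t_i)$. Since $G$ has exponential growth, $\log n_i\asymp r_i$ and $\log\log n_i\asymp t_i$. In particular, $R_i=o(\log\log n_i)$ and $\log\nu(2R_i)=o(\log n_i)$.

We claim that $f_{vw}(t_i)\ge2^{t_i-1}$ whenever $v^{-1}w\notin H_i+A$. If $v^{-1}w\notin H+A$, this follows from Lemma 4(c) and Lemma 1(b). Otherwise $v^{-1}w$ has a nonzero $z_j$-coordinate for some $j>i$. Then $d(v,w)>2t_i$ by Lemma 4(b), so the two balls of radius $t_i$ are disjoint, and the claim again holds.

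For large $i$ we have $2^{t_i-1}\ge q_i:=2\log(n_i)/J$. The claim then gives $\mathcal K_v(t_i,q_i)\subseteq v(H_i+A)$. This coset lies within distance $R_i$ of each of $vu_i$ and $vu_i^{-1}$. For $v\in U_i$, at least one of these two vertices lies in $U_i$. Thus $\Phi_{n_i}(q_i)\le t_i$. Theorem 2 and Corollary 1(a) give $T^*(U_i,R_i)\asymp\log\log n_i$.

Finally, let $R'\le(2-\epsilon)R_i$, so that $R'<d_i$ for large $i$. Every $u\in U_i$ has $uz_i\in U_i$ at distance $d_i$. By (11), Lemma 2 applies with $K=k_{i+1}\asymp\log\log n_i$, and it gives the stated bound on $T^{\rm M}$. ∎

## IV. Conclusion

We studied how the confidence radius affects the time needed to locate a cascade source, assuming an exponential moment for the log-likelihood ratio and $\log\nu(R_n)=o(\log n)$. The two bounds of [1] do not imply that the MSPRT is optimal up to a constant factor. On Cayley graphs it can take order $\log n$ rounds where order $\log\log n$ suffice, even when its radius is almost doubled. Formulations (1) and (2) agree to first order once $R_n\ge2F(\log n/I_1)$, but on one Cayley graph they differ exponentially at every fixed radius.

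Two questions remain open. Theorem 4(b) holds along a subsequence of candidate sets that are only close to balls, and we do not know whether exact balls can be used there. We also do not know whether the bounds on $T^*$ in Theorems 1 and 2 meet as $\epsilon\to0$ on every graph satisfying (G), as they do in Corollary 1(b) and (c).

## References

[1] A. Sridhar and H. V. Poor, "Sequential estimation of network cascades," in *Proc. 54th Asilomar Conf. Signals, Systems, and Computers*, 2020. arXiv:1912.03800.

[2] A. Sridhar and H. V. Poor, "Bayes-optimal methods for finding the source of a cascade," in *Proc. IEEE ICASSP*, 2021. arXiv:2001.11942.

[3] A. Sridhar and H. V. Poor, "Quickest inference of network cascades with noisy information," *IEEE Trans. Inf. Theory*, vol. 69, 2023. arXiv:2110.08115.

[4] A. Sridhar, T. Routtenberg, and H. V. Poor, "Quickest inference of susceptible-infected cascades in sparse networks," in *Proc. IEEE ISIT*, 2023. arXiv:2302.05418.

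[5] D. Shah and T. Zaman, "Rumors in a network: Who's the culprit?" *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] A. G. Tartakovsky, "Asymptotic optimality of certain multihypothesis sequential tests: Non-i.i.d. case," *Stat. Inference Stoch. Process.*, vol. 1, 1998.

[7] R. Degenne and W. M. Koolen, "Pure exploration with multiple correct answers," in *Proc. NeurIPS*, 2019. arXiv:1902.03475.

[8] A. Garivier and E. Kaufmann, "Nonasymptotic sequential tests for overlapping hypotheses applied to near-optimal arm identification in bandit models," *Sequential Analysis*, vol. 40, 2021.

[9] C. Bodart, L. Ron-George, and A. Yadin, "Groups with a finite Busemann boundary are virtually cyclic," arXiv:2511.20495, 2025.

[10] R. I. Grigorchuk, "On Burnside's problem on periodic groups," *Funct. Anal. Appl.*, vol. 14, 1980.

[11] P. de la Harpe, *Topics in Geometric Group Theory*. University of Chicago Press, 2000.

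[12] L. Bartholdi and A. Erschler, "Growth of permutational extensions," *Invent. Math.*, vol. 189, 2012.

[13] A. Erschler, "Not residually finite groups of intermediate growth, commensurability and non-geometricity," *J. Algebra*, vol. 272, 2004.
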